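# Injectivity of ReLU Layers: Sharp Stability, Exact Domains, and All Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haider, Ehler, and Balazs characterized the injectivity of a ReLU layer through its active frames, a maximal domain, and a maximal bias, under three assumptions on the weights and the domain. We prove a quantitative characterization for every frame and every convex domain. If $A$ is the smallest lower frame bound of the active weights, the optimal lower Lipschitz constant lies between $\sqrt{A/2}$ and $\sqrt A$. Both bounds are sharp, which closes the gap left by Freeman and Haider. We determine all domains on which the active frames decide injectivity, and all on which they decide stability. We also show that no single maximal bias can describe a redundant layer on a bounded full-dimensional domain. In its place we describe all admissible biases exactly and approximate them from a sample whose size does not depend on the dimension.

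## 1 Introduction

The function $\operatorname{ReLU}(t)=\max(0,t)$ forgets the negative part of its argument, so a layer built from it may lose information. Let $\Phi=(\phi_i)_{i\in I}$, $I=\{1,\dots,m\}$, be a *frame* for $\mathbb R^n$, by which we mean a spanning collection of non-zero vectors. Write $Cx=(\langle x,\phi_i\rangle)_{i\in I}$ and $D=C^\top$. The *ReLU layer* with bias $\alpha\in\mathbb R^m$ and its *active set* at $x$ are
$$C_\alpha x=\operatorname{ReLU}(Cx-\alpha),\qquad I_x^\alpha=\{i\in I:\langle x,\phi_i\rangle\ge\alpha_i\}.$$
We ask when $C_\alpha$ is injective on a domain $K\subseteq\mathbb R^n$, and how large its optimal lower Lipschitz constant
$$\kappa_\alpha(K)=\inf_{x\ne y\in K}\frac{\|C_\alpha x-C_\alpha y\|}{\|x-y\|}$$
is. Domains always have more than one point.

Haider, Ehler, and Balazs [10] call $\Phi$ *$\alpha$-rectifying* on $K$ if the active vectors form a frame at every point of $K$. Their main theorem states that this property is equivalent to injectivity, to the inclusion of $K$ in a maximal domain, and to an inequality $\alpha\le\alpha_K^\sharp$ for one vector $\alpha^\sharp_K$. It assumes that $K$ is open or strictly convex, that "most correlated bases" are unique, and that $K$ is "bias-exact". On a connected domain, the last two assumptions force $m=n$. On a disconnected domain, the statement about $\alpha_K^\sharp$ can fail (Example 3.9).

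The following theorem covers all redundancies, replaces the bias condition by an exact one, and quantifies the equivalence. Here $A_\alpha(K)$ is the smallest lower frame bound among the active collections on $K$. All frame notions refer to the space $\operatorname{span}(K-K)$, as explained in Section 2.1.

**Theorem.** *Let $\Phi$ be a frame for $\mathbb R^n$, $\alpha\in\mathbb R^m$, and $K$ any convex domain. Then*
$$\tfrac12A_\alpha(K)\le\kappa_\alpha(K)^2\le A_\alpha(K),\tag{1}$$
*and the following are equivalent.*

- *(i) $C_\alpha$ is injective on $K$.*
- *(ii) $\Phi$ is $\alpha$-rectifying on $K$.*
- *(iii) $K$ is contained in the maximal domain $\mathcal K_\alpha^*$.*
- *(iv) Every cocircuit of $\Phi$ supports a probability vector $\lambda$ with $\langle\lambda,\alpha\rangle\le\inf_{x\in K}\langle x,D\lambda\rangle$ (Thm 3.6).*
- *(v) The map $DC_\alpha:K\to\mathbb R^n$ is injective (Prop. 4.1).*

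*For an arbitrary domain $K$ the following holds.*

- *(a) The infimum of $\kappa_\alpha(K)^2/A_\alpha(K)$ over all layers satisfying (ii) is $\frac12$ if $\overline K$ is convex, and $0$ otherwise (Cor. 3.4).*
- *(b) Conditions (i) and (ii) agree for all layers exactly when $K$ is thick and has no gap (Def. 3.1). For closed $K$ this means that $K$ is convex (Thm 3.2).*
- *(c) The biases satisfying (ii) are those lying below some maximal bias, and the maximal biases are characterized by a fixed point equation. For bounded full-dimensional $K$, there is only one maximal bias if and only if $m=n$ (Thm 3.7).*

The approximation statement in [10] improves as well. For a normalized frame and a closed convex subset of the unit ball, an explicit set of at most $(m+1)^{1/\varepsilon^2}$ points determines all admissible biases up to $\varepsilon$. The order of this exponent is optimal (Thm 3.10). The guarantee in [10, Thm 3.13] needs covering radius $\varepsilon$, hence at least $\varepsilon^{-n}$ points on the ball.

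#### Related work

On $\mathbb R^n$, the equivalence of (i) and (ii) is due to Puthawala et al. [15], following Bruna et al. [3]. Bounded domains are treated in [5, 9, 10], and the polyhedral preimages of a layer in [1]. The implication (ii) ⇒ (i) on convex sets and the equivalence of (ii) and (iii) are in [10]. Our proof of (i) ⇒ (ii) is a small modification of the argument given there.

The closest stability result is by Freeman and Haider [7]. For $K=\mathbb R^n$ they prove (1) with $\frac14$ in place of $\frac12$, and they give an example showing that $\frac12$ cannot be exceeded. Their proof uses the active frame at the midpoint of two inputs. We reach the sharp constant by a weighted average over the whole segment.

Other questions on injective layers are studied by Xia and Zhou [16] (the ratio of the upper and lower Lipschitz constants) and by Xie [17] (the threshold for Gaussian weights). Deciding injectivity is coNP-complete [8], so no exact criterion should be expected to be efficiently checkable in general.

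#### Outline

Section 2 proves (1). Section 3 classifies the domains, describes the biases, and treats their approximation. Section 4 concerns condition (v) and reconstruction, and completes the proof of the main theorem.

## 2 Rectifying Frames on Convex Domains

### 2.1 Frames relative to a domain

Put $V=\operatorname{span}(K-K)$, and call $K$ *full-dimensional* if $V=\mathbb R^n$. We write $P_V$ for the orthogonal projection onto $V$ and $\mathbb B_r$ for the closed ball of radius $r$ around the origin. Inequalities between vectors are meant entrywise. A sub-collection $\Phi_J=(\phi_j)_{j\in J}$ is a *frame* (or *basis*) *for $V$* if the vectors $P_V\phi_j$, $j\in J$, span (or form a basis of) $V$.

**Definition 2.1.** Let
$$A_\alpha(K)=\min_{x\in K}\ \min_{u\in V,\ \|u\|=1}\ \sum_{i\in I_x^\alpha}\langle u,\phi_i\rangle^2 .$$
The frame $\Phi$ is *$\alpha$-rectifying* on $K$ if $A_\alpha(K)>0$, that is, if $\Phi_{I_x^\alpha}$ is a frame for $V$ for all $x\in K$.

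The outer minimum exists because there are finitely many active sets. For full-dimensional $K$ this is the definition in [10]. Since every spanning set contains a basis, $\Phi$ is $\alpha$-rectifying on $K$ if and only if $K$ lies in
$$\mathcal K_\alpha^*=\bigcup_{\Phi_J\text{ basis for }V}\ \bigcap_{j\in J}\Omega_j^\alpha,\qquad \Omega_j^\alpha=\{x:\langle x,\phi_j\rangle\ge\alpha_j\}.\tag{2}$$

For $u\in V\setminus\{0\}$ let $E(u)=\{i:\langle u,\phi_i\rangle\ne0\}$. The inclusion-minimal sets of this form are the *cocircuits* of $\Phi$. Thus $\Phi_J$ is a frame for $V$ exactly when $J$ meets every cocircuit. If $V=\mathbb R^n$ and any $n$ frame vectors are independent, the cocircuits are the sets with $m-n+1$ elements.

Inactivity is a strict inequality, so
$$I_w^\alpha\subseteq I_x^\alpha\quad\text{for all $w$ sufficiently close to }x.\tag{3}$$

### 2.2 Injectivity with the sharp constant

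**Theorem 2.2 (Sharp stability).** *Inequality (1) holds on every convex domain. The lower bound is attained by a rectifying layer on every convex domain, and the upper bound on every bounded convex domain.*

The proof rests on an elementary inequality.

**Lemma 2.3.** *If $g:[0,1]\to[0,\infty)$ is monotone, then*
$$\Big(\int_0^1g(t)\,dt\Big)^2\ge\int_0^1 2\min(t,1-t)\,g(t)^2\,dt.$$

*Proof.* If $g$ is non-decreasing, the left side equals
$$2\int_0^1g(t)\int_t^1g(s)\,ds\,dt\ \ge\ 2\int_0^1(1-t)\,g(t)^2\,dt .$$
The non-increasing case follows by substituting $1-t$ for $t$. ∎

*Proof of Theorem 2.2.* Let $x,y\in K$, $u=y-x\in V$, and $x_t=x+tu$. Set $g_i(t)=1$ if $i\in I^\alpha_{x_t}$ and $g_i(t)=0$ otherwise. Since $t\mapsto\langle x_t,\phi_i\rangle$ is affine, $g_i$ is monotone, and
$$(C_\alpha y-C_\alpha x)_i=\langle u,\phi_i\rangle\int_0^1g_i(t)\,dt.\tag{4}$$
We square (4), apply Lemma 2.3, and sum over $i$. This gives
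$$\|C_\alpha y-C_\alpha x\|^2\ge\int_0^12\min(t,1-t)\sum_{i\in I^\alpha_{x_t}}\langle u,\phi_i\rangle^2\,dt.$$
By convexity $x_t\in K$, so the sum is at least $A_\alpha(K)\|u\|^2$. The weight has integral $\frac12$, which proves the lower bound.

For the upper bound, choose $x\in K$ and a unit vector $u\in V$ attaining $A_\alpha(K)$. Since $K$ has non-empty relative interior, there are $a\ne b$ in $K$ with $b-a$ parallel to $u$. For small $t>0$, the points $a_t=x+t(a-x)$ and $b_t=x+t(b-x)$ lie in $K$, and by (3) their outputs vanish outside $I_x^\alpha$. As ReLU is $1$-Lipschitz,
$$\|C_\alpha b_t-C_\alpha a_t\|^2\le\sum_{i\in I_x^\alpha}\langle b_t-a_t,\phi_i\rangle^2=A_\alpha(K)\|b_t-a_t\|^2 .$$

For sharpness of the lower bound we translate the example of [7]. Let $z$ be a relative interior point of $K$ and $(e_j)$ an orthonormal basis of $V$. Take the vectors $\pm e_j$ with biases $\pm\langle z,e_j\rangle$. Add a basis of $V^\perp$, whose outputs are constant on $K$. At every point at least one vector of each pair $\pm e_j$ is active, and at some point of $K$ exactly one is. Hence $A_\alpha(K)=1$. For small $u\in V$,
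$$\|C_\alpha(z+u)-C_\alpha(z-u)\|^2=2\|u\|^2=\tfrac12\|2u\|^2.$$

Finally, if $K$ is bounded, a sufficiently negative bias makes all vectors active on $K$. The layer is then affine on $K$, and $\kappa_\alpha(K)^2=A_\alpha(K)$. ∎

**Corollary 2.4 (Injectivity on convex domains).** *If $K$ is convex, then $C_\alpha$ is injective on $K$ if and only if $\Phi$ is $\alpha$-rectifying on $K$.*

*Proof.* If $A_\alpha(K)>0$, use (1). If $A_\alpha(K)=0$, the points $a_t\ne b_t$ above have the same output. ∎

This includes boxes, the non-negative orthant, and the non-negative ball, which are neither open nor strictly convex.

**Remark.** Identity (4) holds for any convex non-decreasing activation $\sigma$ if $g_i(t)$ is the right derivative $\sigma'_+(\langle x_t,\phi_i\rangle-\alpha_i)$. This function is again monotone and non-negative. Hence the lower bound in (1) also holds for PReLU and softplus layers, with $A_\alpha(K)$ replaced by the infimum over $x\in K$ of the lower frame bounds of $(\sigma'_+(\langle x,\phi_i\rangle-\alpha_i)\phi_i)_{i\in I}$.

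## 3 The Roles of Domain and Bias

Section 2 leaves two questions.

> ***Q1:** On which domains do the active frames decide injectivity and stability?*
>
> ***Q2:** For a given domain, what is the set of all biases that make $\Phi$ rectifying?*

### 3.1 Admissible domains

In this subsection we assume that $K$ is full-dimensional. This loses nothing. A layer restricts to the affine hull of $K$ by projecting the weights onto $V$, shifting the bias, and discarding zero vectors. Conversely, a layer on the affine hull extends to $\mathbb R^n$ by adding a basis of $V^\perp$. For other domains, the next definition is to be read in the affine hull.

**Definition 3.1.** A domain $K$ is *thick* if for every $x\in K$, every neighborhood $U$ of $x$, and every $u\ne0$, the set $K\cap U$ contains two distinct points whose difference is parallel to $u$. A *gap* of $K$ is an open convex set $Q$, disjoint from $K$, that contains the open segment between two distinct points of $K$.

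Open sets and convex sets are thick and have no gap. The donut $\mathbb D_{r,s}=\{x:s\le\|x\|\le r\}$, $0<s<r$, is thick and has a gap. The sphere is not thick and has a gap.

**Theorem 3.2 (Admissible domains).** *Let $K$ be any domain.*

1. *Injectivity on $K$ implies the rectifying property for all layers if and only if $K$ is thick.*
2. *The rectifying property on $K$ implies injectivity for all layers if and only if $K$ has no gap.*
3. *If $K$ is closed, it has no gap if and only if it is convex.*
4. *If $K$ is thick, then for each $\Phi$ the two properties agree for almost every $\alpha\in\mathbb R^m$.*

Both necessity statements come from one construction.

**Lemma 3.3.** *Let $x\ne y$, $u=y-x$, $z=\frac{x+y}2$, and $\rho>0$. Let $e_1,\dots,e_{n-1}$ be an orthonormal basis of $u^\perp$, and let $P$ be the convex hull of $x$, $y$, and the points $z\pm\rho e_j$. There is a layer with the following properties.*

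- *The active vectors at $w$ span $\mathbb R^n$ if and only if $w\notin\operatorname{int}P$.*
- *Two points $w\neq w'$ have the same output if and only if both lie in $P$ and $w-w'$ is parallel to $u$.*

*Proof.* Take the vectors $\pm e_j$ with bias $0$, and the $2^n$ vectors
$$\psi=\pm\frac{2u}{\|u\|^2}+\frac1\rho\sum_{j}\pm e_j\qquad\text{with bias }1+\langle z,\psi\rangle.$$
Then $P=\{w:\langle w-z,\psi\rangle\le1\text{ for all }\psi\}$.

The active vectors among the $\pm e_j$ always span $u^\perp$, and no $\psi$ lies in $u^\perp$. Some $\psi$ is active at $w$ exactly when $w\notin\operatorname{int}P$. This gives the first property.

The outputs of all $\pm e_j$ agree at $w$ and $w'$ exactly when $w-w'$ is parallel to $u$. In that case $\langle w-w',\psi\rangle\ne0$ for every $\psi$, so the outputs of $\psi$ agree if and only if both vanish. This happens for all $\psi$ exactly when $w,w'\in P$. ∎

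*Proof of Theorem 3.2.* (1) Let $K$ be thick, and suppose that $u\ne0$ is orthogonal to $\Phi_{I_x^\alpha}$ for some $x\in K$. Choose a neighborhood $U$ of $x$ on which (3) holds. Two points of $K\cap U$ that differ by a multiple of $u$ have the same output, so $C_\alpha$ is not injective.

Conversely, suppose that thickness fails for $z\in K$, a neighborhood $U$, and a direction $u$. Apply Lemma 3.3 with a polytope $P\subseteq U$ centered at $z$ whose axis is parallel to $u$. The layer is injective on $K$, but its active vectors at $z$ do not span.

(2) Suppose that $\Phi$ is $\alpha$-rectifying and $C_\alpha x=C_\alpha y$ for some $x\ne y$ in $K$. Put
$$Q=\{w:\langle w,\phi_i\rangle<\alpha_i\text{ for all }i\in E(y-x)\}.\tag{5}$$
For $i\in E(y-x)$, the numbers $\langle x,\phi_i\rangle-\alpha_i$ and $\langle y,\phi_i\rangle-\alpha_i$ are different and have the same image under ReLU. So both are non-positive and one is negative. Hence $Q$ contains the open segment between $x$ and $y$. At a point of $Q$ all active vectors are orthogonal to $y-x$, so $Q\cap K=\emptyset$. Thus $Q$ is a gap.

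Conversely, let $Q$ be a gap between $x,y\in K$. Apply Lemma 3.3 with $\rho$ so small that all points $z\pm\rho e_j$ lie in $Q$. Since $Q$ is open and convex and $x,y\in\overline Q$, we have $P\setminus\{x,y\}\subseteq Q$. Thus $P\cap K=\{x,y\}$. The layer is rectifying on $K$, and $\{x,y\}$ is the unique pair in $K$ with equal outputs.

(3) A convex set has no gap. The Bunt–Motzkin theorem [13] states that a closed set in $\mathbb R^n$ is convex if every point of $\mathbb R^n$ has a unique nearest point in it. So if $K$ is closed and not convex, some $p$ has two nearest points in $K$. The open ball around $p$ of radius $\operatorname{dist}(p,K)$ is a gap.

(4) The set $R$ of all $\alpha\in\mathbb R^m$ for which $\Phi$ is rectifying on $K$ is closed, by (2). If $\alpha\in R$ and $t>0$, then $\alpha-t\mathbf 1\in\operatorname{int}R$, where $\mathbf 1=(1,\dots,1)$. So $\partial R$ meets each line parallel to $\mathbf 1$ at most once, and it is a null set by Fubini's theorem.

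If $\alpha\in\operatorname{int}R$, then $\beta=\alpha+t\mathbf 1\in R$ for some $t>0$. For $x\in K$ the entries of $C_\alpha x$ indexed by $I_x^\beta$ are positive. Hence $C_\alpha y=C_\alpha x$ forces $y-x\perp\Phi_{I_x^\beta}$, and so $y=x$. (This is the argument of [10, Thm 2.4].) If $\alpha\notin R$, the layer is not injective by part 1. ∎

The layer constructed in part 2 is injective on each of the relatively open sets $K\setminus\{x\}$ and $K\setminus\{y\}$, which cover $K$. Among closed domains, local injectivity therefore implies injectivity for all layers only when the domain is convex.

**Corollary 3.4 (Stability dichotomy).** *For any domain $K$, the infimum of $\kappa_\alpha(K)^2/A_\alpha(K)$ over all rectifying layers is $\frac12$ if $\overline K$ is convex and $0$ otherwise. It is attained in both cases.*

*Proof.* We have $\kappa_\alpha(K)=\kappa_\alpha(\overline K)$ by continuity and $A_\alpha(K)=A_\alpha(\overline K)$ by (3). If $\overline K$ is convex, apply Theorem 2.2. Otherwise, Theorem 3.2 gives a layer that is rectifying but not injective on $\overline K$. ∎

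On the donut, the missing condition is a finite check. Call $x$ a *vertex* of the layer if $\langle x,\phi_j\rangle=\alpha_j$ for all $j$ in some basis.

**Corollary 3.5 (Donut).** *$C_\alpha$ is injective on $\mathbb D_{r,s}$ if and only if $\Phi$ is $\alpha$-rectifying there and no two vertices of norm $s$ have the same output.*

*Proof.* Necessity follows from thickness. Suppose that $\Phi$ is rectifying and that two points $x\ne y$ of the donut have the same output. The convex set $Q$ in (5) avoids the donut and contains $\frac{x+y}2\in\mathbb B_r$. Hence $\overline Q$ is a polytope in $\mathbb B_s$. It contains $x$ and $y$, which therefore have norm $s$ and are extreme points of $\overline Q$. So both are vertices of the layer. ∎

### 3.2 Admissible biases

We return to a general $V$. It is convenient to allow $\alpha_i=\infty$, meaning that $\phi_i$ is never active. Call $\alpha\in(-\infty,\infty]^m$ *admissible* if $\Phi$ is $\alpha$-rectifying on $K$, and let $\mathcal A(K)$ be the set of admissible biases. Lowering entries preserves admissibility. A *maximal bias* is a maximal element of $\mathcal A(K)$ in the entrywise order. Define
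$$\tau_i(\alpha)=\inf\big\{\langle x,\phi_i\rangle:\ x\in K,\ \Phi_{I_x^\alpha\setminus\{i\}}\text{ is not a frame for }V\big\},\qquad\inf\emptyset=\infty.$$

**Theorem 3.6 (Admissible biases).** *Let $K$ be convex. A bias $\alpha\in\mathbb R^m$ is admissible if and only if for every cocircuit $E$ there is a probability vector $\lambda\in\mathbb R^m$, supported in $E$, with*
$$\langle\lambda,\alpha\rangle\le\inf_{x\in K}\langle x,D\lambda\rangle.\tag{6}$$

**Theorem 3.7 (Maximal biases).** *Let $K$ be any domain.*

1. *An admissible bias $\beta$ is maximal if and only if $\beta_i=\tau_i(\beta)$ for all $i$.*
2. *Starting from an admissible $\alpha$, the successive updates $\alpha_i\leftarrow\tau_i(\alpha)$, $i=1,\dots,m$, produce a maximal bias above it.*
3. *If $K$ is bounded and full-dimensional, there is exactly one maximal bias if and only if $m=n$.*
4. *If $K=\mathbb B_r$, $m>n$, and no frame vector is a positive multiple of another, there are uncountably many maximal biases.*

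*Proof of Theorem 3.6.* The bias is inadmissible exactly when, for some cocircuit $E$, the system
$$\langle x,\phi_i\rangle<\alpha_i\quad(i\in E),\qquad x\in K,\tag{7}$$
has a solution. We show that for fixed $E$ exactly one of (6) and (7) is solvable. This is the classical alternative for convex inequalities [6].

If $x$ solves (7), then $\langle x,D\lambda\rangle<\langle\lambda,\alpha\rangle$ for every probability vector $\lambda$ supported in $E$, so (6) fails. If (7) has no solution, the convex set
$$G=\{(\langle x,\phi_i\rangle-\alpha_i)_{i\in E}:x\in K\}$$
misses the open negative orthant of $\mathbb R^E$. Separation gives $\lambda\ne0$ with $\langle\lambda,g\rangle\ge\langle\lambda,h\rangle$ for all $g\in G$ and all $h$ in that orthant. It follows that $\lambda\ge0$ and $\langle\lambda,g\rangle\ge0$ on $G$. Normalizing $\lambda$ gives (6). ∎

*Proof of Theorem 3.7.* Let $\alpha$ be admissible and replace $\alpha_i$ by $t$. At points where $\Phi_{I_x^\alpha\setminus\{i\}}$ is a frame, the active vectors remain a frame. At all other points of $K$, they remain a frame exactly when $i$ stays active. So the new bias is admissible if and only if $t\le\tau_i(\alpha)$. In particular, $\alpha_i\le\tau_i(\alpha)$.

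(1) Since lowering entries preserves admissibility, $\beta$ is maximal exactly when no single entry can be raised.

(2) All intermediate biases are admissible, and no update lowers an entry. Let $\alpha'$ be the bias just before update $i$, and let $\beta\ge\alpha'$ be the final one. Since $\tau_i$ is non-increasing in the bias,
$$\beta_i=\tau_i(\alpha')\ge\tau_i(\beta)\ge\beta_i.$$
Now apply part 1.

(3) For a basis $\Phi_J$, set $\alpha^J_j=\inf_{x\in K}\langle x,\phi_j\rangle$ for $j\in J$ and $\alpha^J_j=\infty$ otherwise. This bias is admissible. Raising a finite entry leaves fewer than $n$ active vectors at some point, so it is maximal. If $m>n$, there are at least two bases, because every non-zero vector of $\Phi$ belongs to one. If $m=n$, admissibility means $\alpha\le\alpha^I$.

(4) Choose a basis $\Phi_J$, an index $j\notin J$, and $i\in J$ such that exchanging $i$ for $j$ gives another basis. Consider biases with $\alpha_k=-r\|\phi_k\|$ for $k\in J\setminus\{i\}$ and $\alpha_k=\infty$ for $k\notin J\cup\{j\}$. Such a bias is admissible exactly when every $x\in\mathbb B_r$ activates $i$ or $j$. By part 2, it suffices to find uncountably many admissible ones such that the entrywise maximum of any two is inadmissible.

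If $\phi_j=-c\phi_i$ with $c>0$, take $(\alpha_i,\alpha_j)=(t,-ct)$ for $|t|<r\|\phi_i\|$. These biases are admissible. For $t<t'$, a point with $t<\langle x,\phi_i\rangle<t'$ activates neither index under their maximum $(t',-ct)$.

Otherwise, $\phi_i$ and $\phi_j$ are independent. For $0<\theta<1$ put
$$v_\theta=\theta\phi_i+(1-\theta)\phi_j,\qquad x_\theta=-r\frac{v_\theta}{\|v_\theta\|},\qquad(\alpha_i,\alpha_j)=(\langle x_\theta,\phi_i\rangle,\langle x_\theta,\phi_j\rangle).$$
This bias is admissible because $x_\theta$ minimizes $\langle\cdot,v_\theta\rangle$ on $\mathbb B_r$. For $\theta\ne\theta'$, the midpoint of $x_\theta$ and $x_{\theta'}$ is an interior point of the ball. Its coefficients at $i$ and $j$ do not exceed the maximum of the two biases. A small move that decreases both coefficients deactivates both indices. ∎

**Example 3.8.** On the standard domains, condition (6) reads as follows.

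| Domain | Condition on $\lambda$ |
|---|---|
| $\mathbb R^n$ | $D\lambda=0$ and $\langle\lambda,\alpha\rangle\le0$ |
| $\mathbb B_r$ | $\langle\lambda,\alpha\rangle+r\Vert D\lambda\Vert\le0$ |
| $\mathbb B_r\cap\mathbb R^n_+$ | $\langle\lambda,\alpha\rangle+r\Vert\operatorname{ReLU}(-D\lambda)\Vert\le0$ |
| $[0,1]^n$ | $\langle\lambda,\alpha\rangle+\Vert\operatorname{ReLU}(-D\lambda)\Vert_1\le0$ |

**Example 3.9 (Comparison with $\alpha_K^\sharp$).** In [10], $J^*(x)$ indexes the basis maximizing $\min_{j\in J}\langle x,\phi_j\rangle$, and it is assumed to be unique for each $x\in K$. With $K_i=\{x\in K:i\in J^*(x)\}$ and $\alpha^\flat_i=\inf_{x\in K_i}\langle x,\phi_i\rangle$, one sets
$$K_i^\sharp=K_i\setminus\bigcap_{y\in K_i}\bigcup_{j\notin J^*(y)}\Omega_j^{\alpha^\flat},\qquad(\alpha_K^\sharp)_i=\inf_{x\in K_i^\sharp}\langle x,\phi_i\rangle.$$
Bias-exactness means that no $K_i^\sharp$ is empty. A unique maximizer among finitely many continuous functions is locally constant. So $J^*$ is constant on a connected domain, and bias-exactness then forces $m=n$.

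Now let $\phi_1,\phi_2,\phi_3$ be unit vectors in $\mathbb R^2$ at mutual angles $2\pi/3$. Let $K$ be the union of the open discs of radius $\frac14$ around the points $-\phi_j$. On the $j$-th disc, the $j$-th coefficient is below $-\frac34$ and the other two range over $(\frac14,\frac34)$. Hence $J^*=I\setminus\{j\}$ there, and $\alpha^\flat=\frac14\mathbf 1$. The set $\bigcap_{j\ne i}\Omega_j^{\alpha^\flat}$ misses $K_i$, so $K_i^\sharp=K_i$ and $\alpha^\sharp_K=\frac14\mathbf 1$.

All assumptions of the main theorem of [10] hold. Yet the layer with $\alpha=(-2,-2,1)\not\le\alpha_K^\sharp$ is injective on $K$, since its first two outputs are always positive. So the condition $\alpha\le\alpha_K^\sharp$ is not necessary. By Theorem 3.7(3), no other vector can take the place of $\alpha_K^\sharp$.

### 3.3 Dimension-free bias estimation

For $X\subseteq K$, define $\mathcal A(X)$ and $A_\alpha(X)$ using the space $V$ of $K$. Call $X$ an *$\varepsilon$-sample* of $K$ if
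$$\mathcal A(X)-\varepsilon\mathbf 1\subseteq\mathcal A(K)\subseteq\mathcal A(X).$$
The second inclusion is automatic. For closed convex $K$, let $P_K$ be the nearest point projection.

The construction below uses Novikoff's perceptron argument [14], in the way Zhang [18] uses mistake bounds to estimate covering numbers. The same exponent occurs in learning half-spaces with a margin [2, 4]. Our lower bound uses normalized indicator vectors, as do the hard instances in [4].

**Theorem 3.10 (Bias estimation).**

1. *Let $\|\phi_i\|=1$ for all $i$, let $K\subseteq\mathbb B_r$ be closed and convex, and let $\varepsilon>0$ and $N=\lfloor r^2/\varepsilon^2\rfloor$. Then*
$$X=\Big\{P_K\Big(-\varepsilon\sum_{i\in I}k_i\phi_i\Big):k_i\in\mathbb N_0,\ \sum_{i\in I}k_i\le N\Big\}$$
*is an $\varepsilon$-sample with $|X|\le\binom{m+N}{N}\le(m+1)^N$. For every $\alpha\in\mathbb R^m$,*
$$\tfrac12A_{\alpha+\varepsilon\mathbf 1}(X)\le\kappa_\alpha(K)^2\le A_\alpha(X).$$
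2. *For positive integers $k,\ell$ and $n=k\ell$, there is a normalized frame of $n+k-1$ vectors such that, for $\varepsilon<\frac1{2\sqrt k}$, every $\varepsilon$-sample of $\mathbb B_1$ has at least $(\ell/4)^k$ points.*

*Proof.* (1) We show that for every $x\in K$ there is $z\in X$ with $Cz\le Cx+\varepsilon\mathbf 1$. Then $I_z^{\alpha+\varepsilon\mathbf 1}\subseteq I_x^\alpha$ for every $\alpha$. Hence $A_{\alpha+\varepsilon\mathbf 1}(X)\le A_\alpha(K)\le A_\alpha(X)$, and the claims follow with Theorem 2.2.

Fix $x\in K$ and put
$$F(w)=\max_{y\in K}\big(\langle y,w\rangle-\tfrac12\|y\|^2\big)-\big(\langle x,w\rangle-\tfrac12\|x\|^2\big).$$
Then $F\ge0$ and $F(0)\le r^2/2$. The maximum is attained at $p=P_Kw$, and $\langle y-p,w-p\rangle\le0$ for all $y\in K$. Therefore, for $y\in K$ and $h\in\mathbb R^n$,
$$\langle y,w+h\rangle-\tfrac12\|y\|^2\le\langle p,w+h\rangle-\tfrac12\|p\|^2+\langle y-p,h\rangle-\tfrac12\|y-p\|^2 .$$
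The last two terms add up to at most $\frac12\|h\|^2$, so
$$F(w+h)\le F(w)+\langle P_Kw-x,h\rangle+\tfrac12\|h\|^2.$$
Start at $w=0$. As long as some $i$ satisfies $\langle P_Kw-x,\phi_i\rangle>\varepsilon$, replace $w$ by $w-\varepsilon\phi_i$. Each step lowers $F$ by more than $\varepsilon^2/2$, so there are at most $N$ steps. The final point $z=P_Kw$ lies in $X$ and has the required property.

(2) Split the coordinates into groups $G_1,\dots,G_k$ of size $\ell$. Let the frame consist of the negative standard basis vectors $-e_v$ and the vectors $(\mathbf 1_{G_j}-\mathbf 1_{G_{j+1}})/\sqrt{2\ell}$ for $j<k$.

Let $T$ contain one coordinate from each group. Define $\alpha^T$ to be $-\frac1{2\sqrt k}$ on the vectors $-e_v$ with $v\in T$, and $-1$ on all other frame vectors. These other vectors are active on all of $\mathbb B_1$, and they span $\mathbf 1_T^\perp$.

At the point $\mathbf 1_T/\sqrt k$, the vectors $-e_v$ with $v\in T$ are inactive for $\alpha^T-\varepsilon\mathbf 1$. So this bias is inadmissible, and every $\varepsilon$-sample $X$ has $\alpha^T\notin\mathcal A(X)$. Thus some $z\in X$ satisfies $z_v>\frac1{2\sqrt k}$ for all $v\in T$.

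A point of $\mathbb B_1$ has fewer than $4k$ such coordinates. By the inequality of arithmetic and geometric means, it serves at most $4^k$ of the $\ell^k$ sets $T$. ∎

On the finite set $X$, the updates of Theorem 3.7(2), started at $-r\mathbf 1$, need at most $m|X|$ rank computations. They return a bias $\beta$ such that $\beta-\varepsilon\mathbf 1$ is admissible on $K$, while no $\gamma\ge\beta$ with $\gamma\ne\beta$ is. For fixed $r/\varepsilon$, the number of projections and arithmetic operations is polynomial in $m$ and $n$.

## 4 Frame Operator and Reconstruction

A collection of vectors is a frame exactly when its frame operator $DC$ is invertible. The *ReLU frame operator* $S_\alpha=DC_\alpha$ plays the same role for rectifying frames. The iteration below is known from the estimation of generalized linear models [11, 12]. What we add is that injectivity on a closed convex domain already implies its linear convergence.

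**Proposition 4.1 (ReLU frame operator).** *Let $\Phi$ be $\alpha$-rectifying on a convex domain $K$. Put $A=A_\alpha(K)$ and $B=\|C\|^2$. Then*
$$\|S_\alpha y-S_\alpha x\|\ge A\|y-x\|\qquad(x,y\in K).$$
*If $K$ is also closed and $c=C_\alpha x+\eta$ with $x\in K$ and $\eta\in\mathbb R^m$, then for any $z_0\in K$ the iterates*
$$z_{k+1}=P_K\big(z_k+\tfrac2{A+B}D(c-C_\alpha z_k)\big)$$
*satisfy*
$$\|z_k-x\|\le\Big(\frac{B-A}{B+A}\Big)^k\|z_0-x\|+\frac{\sqrt B}A\|\eta\|.$$

*Proof.* By (4), $P_V(S_\alpha y-S_\alpha x)=M(y-x)$, where $M$ is the symmetric operator on $V$ with
$$\langle Mv,v\rangle=\int_0^1\sum_{i\in I^\alpha_{x+t(y-x)}}\langle v,\phi_i\rangle^2\,dt.$$
Its spectrum lies in $[A,B]$, which gives the first claim.

The map $P_K$ is non-expansive, fixes $x$, and is unchanged when a vector of $V^\perp$ is added to its argument. Taking $y=z_k$, we obtain
$$\|z_{k+1}-x\|\le\Big\|\Big(\mathrm{Id}-\frac{2M}{A+B}\Big)(z_k-x)\Big\|+\frac{2\|D\eta\|}{A+B}\le\frac{B-A}{B+A}\|z_k-x\|+\frac{2\sqrt B}{A+B}\|\eta\|.$$
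Summing the geometric series gives the second claim. ∎

*Proof of the main theorem.* Inequality (1) is Theorem 2.2. Condition (ii) is equivalent to (i) by Corollary 2.4, to (iii) by (2), and to (iv) by Theorem 3.6. It implies (v) by Proposition 4.1, and (v) implies (i) because $S_\alpha$ factors through $C_\alpha$. Statements (a), (b), and (c) are Corollary 3.4, Theorem 3.2, and Theorem 3.7. ∎

## 5 Conclusion

On a convex domain, the smallest active frame bound decides whether a ReLU layer is injective and determines its lower Lipschitz constant up to the optimal factor $\sqrt2$. Neither statement holds for all layers on any other closed domain. The admissible biases are described by one condition per cocircuit, and on bounded domains they can be approximated from a sample of dimension-free size.

Compositions of layers remain open. The image of a layer is in general not convex, so Theorem 3.2 indicates that an exact criterion for networks has to compare distant points as well as inspect active frames.
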